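# Energy-Distance Matching with a Single Fixed Point.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boufadene, Feydy and Vialard that large deformation matching with the Energy-Distance kernel and a total variation penalty has a minimizer, whose deformation is a bi-Lipschitz homeomorphism. The flow equation is solved once, with the momentum treated as one more variable ranging over a weak-\* compact ball. The flow is then continuous in the momentum by construction, so no stability theorem is needed. One Cauchy–Schwarz estimate gives existence, uniqueness and both Lipschitz bounds. The same fixed point also settles their $L^2$ model, for point clouds and general measures together.

**Keywords.** Energy-Distance kernel · Measure matching · Bi-Lipschitz flows · Contraction principle

## 1. Introduction

Large deformation methods register one shape onto another by minimizing a data term plus the cost of a time-dependent velocity field, whose flow is the deformation [DGM98; You10]. Boufadene, Feydy and Vialard [BFV25] generate the velocity with the Energy-Distance kernel $K(x,y)=-|x-y|$, whose convolutions can be approximated quickly by slicing. The norm of this kernel does not prevent collisions, so they penalize the momentum. Their main theorem [BFV25, Theorem 3.12] states that a total variation (TV) penalty yields a minimizer and a bi-Lipschitz deformation. They reach the same conclusions for an $L^2$ penalty [BFV25, Theorems 3.23 and 3.24, Proposition 3.25].

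The usual proof of such a result has three analytic steps. The Cauchy–Lipschitz theorem gives a flow for each momentum. Grönwall's lemma bounds its distortion. Finally, a stability theorem shows that weakly convergent momenta have convergent flows. In [BFV25, Proposition 3.16], this last step splits the difference of two flows, treats one part by equicontinuity and the Arzelà–Ascoli theorem, and absorbs the other by a second Grönwall argument. Control theory has similar stability theorems, such as [Sca22, Proposition 1.2]. The shortest version we know [Pog15, Lemma 3] keeps the splitting and Grönwall's lemma, and replaces Arzelà–Ascoli by a discretization in time.

**Main contribution:** We obtain all three steps from the first. We run Picard's contraction in a space of functions that are jointly continuous in time, position *and momentum*, for the weak-\* topology. Stability then holds because the fixed point belongs to this space, and the inequality that gives the contraction also gives the distortion bound. The proof of the TV theorem uses no Grönwall lemma, no equicontinuity, no minimizing sequence and no prior result on differential equations. Its inputs are the Banach–Alaoglu theorem and the contraction principle.

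The tools are classical, and we claim only the resulting proof. Exponentially weighted norms are due to Bielecki [Bie56]. Solving for all parameters at once is a form of the contraction principle with parameters, which is used in control theory in [BP07]. The closest work in spirit is that of Dirr [Dir21], who derives compactness of the control-to-state map on balls of $L^p$ from its fixed point equation. The Lagrangian description of controlled continuity equations, which we use for the $L^2$ model, is studied in general in [Cav+20].

**Main challenges:** The weight of the norm must not depend on the momentum. This is possible because the penalty is quadratic in time. In the $L^2$ model there is a second difficulty, since the momentum lives in a space $L^2(\mu_t)$ that depends on the unknown. Pulling it back to $\mu_0$ places it in a fixed Hilbert space. This removes four steps of [BFV25]: the support growth bound, the compactness of curves of measures, the passage to the limit in the continuity equation, and the joint lower semicontinuity of $\int|d\Gamma/d\mu|^2d\mu$.

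**Structure of the paper:** Section 2 constructs the flows. Section 3.1 deduces the TV theorem, and Section 3.2 treats the $L^2$ model. The slicing estimates of [BFV25] are independent of these theorems and are not discussed.

### 1.1. Momenta, trajectories and losses.

Let $\Omega\subset\mathbb R^d$ be compact. A *momentum* on $\Omega$ is a weak-\* measurable family $\Gamma=(\Gamma_t)_{t\in[0,1]}$ of $\mathbb R^d$-valued measures on $\Omega$, defined for almost every $t$, such that
$$\|\Gamma\|^2:=\int_0^1|\Gamma_t|_{TV}^2\,dt<\infty .$$
The space $\mathcal U$ of momenta is the dual of $L^2([0,1],C(\Omega,\mathbb R^d))$ [Edw65, Theorem 8.20.3]. It is the space $L^2([0,1],\mathcal B_{TV})$ of [BFV25], which is defined there by this duality.

The ball $B_R=\{\|\Gamma\|\le R\}$ always carries the weak-\* topology. It is compact by the Banach–Alaoglu theorem, and the norm is lower semicontinuous on it. For a scalar $g\in L^2([0,1],C(\Omega))$, write
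$$\langle\Gamma,g\rangle=\int_0^1\!\int_\Omega g(s,z)\,d\Gamma_s(z)\,ds\in\mathbb R^d .$$
This pairing is jointly continuous on $B_R\times L^2([0,1],C(\Omega))$, because
$$|\langle\Gamma',g'\rangle-\langle\Gamma,g\rangle|\le R\,\|g'-g\|+|\langle\Gamma'-\Gamma,g\rangle| .\tag{1.1}$$

The velocity of $\Gamma$ is $v_t(x)=K\star\Gamma_t(x)=-\int_\Omega|x-z|\,d\Gamma_t(z)$. A *trajectory* of $\Gamma$ is a continuous curve $y:[0,1]\to\mathbb R^d$ such that $y_t=y_0+\int_0^tv_s(y_s)\,ds$ for all $t$.

We fix a source $\mu_0\in\mathcal P(\Omega)$ and a target $\nu$. The loss $\mathcal L(\cdot,\nu)$ takes values in $[0,+\infty]$ and is weak-\* lower semicontinuous on $\mathcal P(S)$ for every compact $S\subset\mathbb R^d$. A loss given only on $\mathcal P(\Omega)$ is extended by $+\infty$.

## 2. Flows generated by the Energy-Distance kernel.

In this section, $R>0$ is arbitrary and $\lambda=8R^2$.

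### 2.1. A weighted estimate.

**Lemma 2.1.** *Let $\Gamma\in B_R$ and $\tau,t\in[0,1]$. If $f\in C([0,1]\times\Omega)$ satisfies $|f(s,z)|\le Me^{\lambda|s-\tau|}$, then*
$$\Big|\int_\tau^t\!\int_\Omega f(s,z)\,d\Gamma_s(z)\,ds\Big|\le\frac M4\,e^{\lambda|t-\tau|}.$$

*Proof.* By the Cauchy–Schwarz inequality, the left side is at most
$$MR\,\Big|\int_\tau^te^{2\lambda|s-\tau|}ds\Big|^{1/2}\le \frac{MR}{\sqrt{2\lambda}}\,e^{\lambda|t-\tau|},$$
and $\sqrt{2\lambda}=4R$. ∎

### 2.2. All flows at once.

We seek the position $X_t(x)=X^{\Gamma,\tau}_t(x)$ at time $t$ of the particle located at $x$ at time $\tau$:
$$X_t(x)=x-\int_\tau^t\!\int_\Omega|X_s(x)-Z_s(z)|\,d\Gamma_s(z)\,ds .\tag{2.1}$$
The sources are either *fixed*, $Z_s(z)=z$, or *transported*, $Z_s(z)=X_s(z)$. With fixed sources, (2.1) says that $t\mapsto X_t(x)$ is a trajectory of $\Gamma$ passing through $x$ at time $\tau$. Transported sources are needed only in Section 3.2.

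**Proposition 2.2** (Joint construction). *In both cases, (2.1) has a solution that is continuous in $(\Gamma,\tau,t,x)\in B_R\times[0,1]^2\times\mathbb R^d$.*

*Proof.* Choose $r>0$ with $|z|\le r$ on $\Omega$, and set $w(x)=\max(r,|x|)$. Consider the Banach space of continuous maps $X:B_R\times[0,1]^2\times\mathbb R^d\to\mathbb R^d$ with finite norm
$$N(X)=\sup_{\Gamma,\tau,t,x}\frac{|X^{\Gamma,\tau}_t(x)|}{w(x)\,e^{\lambda|t-\tau|}} .$$
Let $f_X(s,z)=|X_s(x)-Z_s(z)|$ be the integrand in (2.1). The right side of (2.1) is
$$TX=x-\big\langle\Gamma,\ (\mathbf 1_{[0,t]}-\mathbf 1_{[0,\tau]})\,f_X\big\rangle .$$

The integrand is continuous in all its variables, and $(s,z)$ ranges over a compact set. So $f_X$ depends continuously on $(\Gamma,\tau,x)$ in the uniform norm. The indicators depend continuously on $t$ and $\tau$ in $L^2([0,1])$. Hence $TX$ is continuous, by (1.1).

Since $w(z)=r\le w(x)$ for $z\in\Omega$, the triangle inequality gives
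$$|f_X-f_Y|(s,z)\le|X_s(x)-Y_s(x)|+|X_s(z)-Y_s(z)|\le2w(x)\,N(X-Y)\,e^{\lambda|s-\tau|}.$$
By Lemma 2.1, $N(TX-TY)\le\frac12N(X-Y)$. Likewise, $|f_0|\le r$ gives $N(T0)\le\frac54$. Thus $T$ maps the space into itself and is a contraction. Its fixed point is the required solution. ∎

**Corollary 2.3** (Bi-Lipschitz flow). *Each $\Gamma\in B_R$ has exactly one trajectory $t\mapsto\psi^\Gamma_t(x)$ starting from each $x\in\mathbb R^d$. Every $\psi^\Gamma_t$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. Both $\psi^\Gamma_t(x)$ and $(\psi^\Gamma_t)^{-1}(x)$ are continuous in $(\Gamma,t,x)\in B_R\times[0,1]\times\mathbb R^d$.*

*Proof.* Let $y,y'$ be trajectories of $\Gamma$, fix $\tau$, and put $M=\max_se^{-\lambda|s-\tau|}|y_s-y'_s|$. Lemma 2.1, applied to $f(s,z)=|y_s-z|-|y'_s-z|$, gives $M\le|y_\tau-y'_\tau|+M/4$. Therefore
$$|y_t-y'_t|\le\tfrac43e^{\lambda}\,|y_\tau-y'_\tau|\qquad\text{for all }t,\tau\in[0,1].\tag{2.2}$$
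So the trajectory through $x$ at time $\tau$, provided by Proposition 2.2 with fixed sources, is the only one. Consequently $\psi_t^\Gamma=X^{\Gamma,0}_t:y_0\mapsto y_t$ and $X^{\Gamma,t}_0:y_t\mapsto y_0$ are inverse to each other. They are Lipschitz by (2.2), and jointly continuous by construction. ∎

## 3. Optimal bi-Lipschitz matchings.

### 3.1. The total variation model.

**Theorem 3.1** ([BFV25, Theorem 3.12]). *For every $\beta>0$, the energy*
$$E(\Gamma)=\mathcal L\big((\psi^\Gamma_1)_\#\mu_0,\nu\big)+\beta\int_0^1|\Gamma_t|^2_{TV}\,dt$$
*attains its infimum on $\mathcal U$, and the optimal deformation $\psi^\Gamma_1$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. The same holds under the constraint $\Gamma_t(\Omega)=0$ for almost every $t$.*

*Proof.* We may assume that the infimum is finite, and choose $R$ with $\beta R^2>\inf E$. Since $E>\beta R^2$ outside $B_R$, it suffices to minimize over $B_R$.

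By Corollary 2.3, $(\Gamma,x)\mapsto\psi^\Gamma_1(x)$ is continuous on the compact set $B_R\times\Omega$. Its image $S$ is therefore compact, and $\Gamma\mapsto(\psi^\Gamma_1)_\#\mu_0$ is continuous from $B_R$ to $\mathcal P(S)$. Thus $E$ is lower semicontinuous on the compact set $B_R$, and attains its minimum. The deformation is bi-Lipschitz by Corollary 2.3.

The constraint means that $\langle\Gamma,g\rangle=0$ whenever $g$ depends only on time. It is weak-\* closed, so the same argument applies. ∎

### 3.2. The $L^2$ model.

Fix a closed set $F\supset\Omega$. The choice $F=\Omega$ confines the motion, while $F=\mathbb R^d$ leaves it free. A pair $(\mu,\gamma)$ is *admissible* if:

- $(\mu_t)$ is a narrowly continuous curve of probability measures, starting at $\mu_0$ and supported in a common compact subset of $F$;
- $\gamma$ is a Borel vector field with $\int_0^1\|\gamma_t\|^2_{L^2(\mu_t)}dt<\infty$ and $\int\gamma_t\,d\mu_t=0$ for almost every $t$;
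- $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in distributions, where $v_t=K\star\Gamma_t$ and $\Gamma_t=\gamma_t\mu_t$.

The zero-mean condition is discussed in Remark 3.5.

**Theorem 3.2** ([BFV25, Theorems 3.23 and 3.24, Proposition 3.25]). *For $\alpha\ge0$ and $\beta>0$, the energy*
$$E(\mu,\gamma)=\mathcal L(\mu_1,\nu)+\alpha\int_0^1\langle\Gamma_t,K\star\Gamma_t\rangle\,dt+\beta\int_0^1\|\gamma_t\|^2_{L^2(\mu_t)}dt$$
*attains its infimum over admissible pairs. For every admissible pair, $\mu_t$ is the image of $\mu_0$ under the bi-Lipschitz homeomorphism $\psi^\Gamma_t$.*

To pass from the continuity equation to particles, we use the classical method of characteristics [AGS05, Proposition 8.1.8]. It states the following. Let a narrowly continuous curve of probability measures solve the continuity equation for a Borel field $v$ with $\int_0^1\!\int|v_t|\,d\mu_t\,dt<\infty$. Suppose that $\int_0^1(\sup_S|v_t|+\operatorname{Lip}(v_t|_S))\,dt<\infty$ for every compact $S$. Then $\mu_t$ is the image of $\mu_0$ under the flow of $v$.

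Consider the Hilbert space
$$H=\Big\{p\in L^2([0,1]\times\Omega,\,dt\otimes\mu_0;\mathbb R^d)\ :\ \int p_t\,d\mu_0=0\text{ for a.e. }t\Big\}.$$
The map $p\mapsto p\mu_0\in\mathcal U$ does not increase norms, and it is continuous from the weak to the weak-\* topology. Proposition 2.2, with transported sources and $\tau=0$, gives a solution $X^p\in C([0,1]\times\Omega,\mathbb R^d)$ of
$$X_t(x)=x-\int_0^t\!\int_\Omega|X_s(x)-X_s(z)|\,p_s(z)\,d\mu_0(z)\,ds.\tag{3.1}$$
This solution is unique: for two continuous solutions $X,Y$, Lemma 2.1 shows that $M=\max_{[0,1]\times\Omega}e^{-\lambda t}|X-Y|$ satisfies $M\le M/2$. By Proposition 2.2, the map $p\mapsto X^p$ is continuous on balls of $H$, from the weak topology to the uniform norm.

Call $p$ *feasible* if $X^p([0,1]\times\operatorname{supp}\mu_0)\subset F$, and define
$$Q_X(p)=-\int_0^1\!\iint|X_t(x)-X_t(z)|\;p_t(x)\cdot p_t(z)\,d\mu_0(x)\,d\mu_0(z)\,dt,$$
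$$J(p)=\mathcal L\big((X^p_1)_\#\mu_0,\nu\big)+\alpha\,Q_{X^p}(p)+\beta\|p\|_H^2 .$$

**Lemma 3.3** (Change of variables). *Admissible pairs and feasible $p$ correspond to each other through*
$$\mu_t=(\psi^\Gamma_t)_\#\mu_0,\qquad p_t=\gamma_t\circ\psi^\Gamma_t,\qquad X^p_t=\psi^\Gamma_t|_\Omega,\tag{3.2}$$
*and then $E(\mu,\gamma)=J(p)$.*

*Proof.* Let $(\mu,\gamma)$ be admissible. Since $|\Gamma_t|_{TV}\le\|\gamma_t\|_{L^2(\mu_t)}$, the family $\Gamma$ is a momentum on some compact set, and Corollary 2.3 applies with that set in place of $\Omega$. We have $\operatorname{Lip}(v_t)\le|\Gamma_t|_{TV}$ and $|v_t(x)|\le(C+|x|)|\Gamma_t|_{TV}$, so the method of characteristics gives $\mu_t=(\psi^\Gamma_t)_\#\mu_0$. Then $p_t=\gamma_t\circ\psi^\Gamma_t$ defines an element of $H$, and $\Gamma_t=(\psi^\Gamma_t)_\#(p_t\mu_0)$. Hence $\psi^\Gamma$ solves (3.1) and equals $X^p$ on $[0,1]\times\Omega$. In particular, $p$ is feasible.

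Conversely, let $p$ be feasible, and choose a Borel representative, extended by zero outside $\Omega$. Then $\Gamma_t=(X^p_t)_\#(p_t\mu_0)$ is a momentum on the compact set $X^p([0,1]\times\Omega)$. By (3.1), the curves $t\mapsto X^p_t(x)$ are trajectories of $\Gamma$, so $X^p_t=\psi^\Gamma_t|_\Omega$. Set $\mu_t=(\psi^\Gamma_t)_\#\mu_0$ and $\gamma_t=p_t\circ(\psi^\Gamma_t)^{-1}$. This field is Borel and square integrable, has zero mean, and satisfies $\gamma_t\mu_t=\Gamma_t$. The continuity equation follows by integrating $\frac d{dt}\varphi(t,\psi^\Gamma_t(x))$ against $dt\otimes\mu_0$, for test functions $\varphi$.

In both directions, (3.2) identifies the terms of $E$ with those of $J$. ∎

*Proof of Theorem 3.2.* By Lemma 3.3 and Corollary 2.3, it remains to minimize $J$ over feasible $p$.

We first recall why $K$ is conditionally positive [Sch38]. By rotation invariance and scaling, $|x|=c\int(1-\cos x\cdot\xi)\,|\xi|^{-d-1}d\xi$ for some $c>0$. So every compactly supported signed measure $m$ of zero total mass satisfies
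$$\langle m,K\star m\rangle=c\int|\hat m(\xi)|^2\,|\xi|^{-d-1}d\xi\ge0 .$$
Apply this to the coordinates of $(X_t)_\#(p_t\mu_0)$. For each continuous $X$, the bounded quadratic form $Q_X$ is thus nonnegative on $H$, hence convex and weakly lower semicontinuous.

We may assume that the infimum of $J$ over feasible $p$ is finite, and choose $R$ with $\beta R^2$ larger than it. Since $J(p)\ge\beta\|p\|_H^2$, we can restrict to the feasible $p$ with $\|p\|_H\le R$. They form a weakly compact set, by the continuity of $p\mapsto X^p$. For $p,q$ in this set,
$$Q_{X^q}(q)\ge Q_{X^p}(q)-2R^2\|X^q-X^p\|_\infty .$$
Letting $q\to p$ weakly shows that the second term of $J$ is lower semicontinuous. So are the other two, as in Theorem 3.1. Hence $J$ attains its minimum. ∎

**Remark 3.4** (The two problems of [BFV25]). The problem for general measures is the case $\alpha=\beta=1$. Its requirement $\mu\in AC^2$ is automatic: if $S$ is a compact set containing the supports, (3.2) gives $W_2(\mu_s,\mu_t)\le\operatorname{diam}(S)\int_s^t\|\gamma_u\|_{L^2(\mu_u)}du$ for $s\le t$. The point cloud problem, with momentum $\sum_ip_{t,i}\delta_{x_i(t)}$, is the minimization of $J$ for $\mu_0=\frac1n\sum_i\delta_{x_i}$, $p_t(x_i)=np_{t,i}$, $F=\mathbb R^d$, $\alpha=1$ and $\beta=1/n$.

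**Remark 3.5** (The zero-mean condition). This condition is imposed in the introduction and the algorithms of [BFV25], but it is not repeated in the statement of the $L^2$ problem. It cannot be dropped. Take $\alpha=\beta=1$ and $\mu_0=\frac12(\delta_a+\delta_b)$, where $a,b$ are interior points of $\Omega$ with $|a-b|=4$, and suppose that $\mathcal L(\mu_0,\nu)<\infty$. For a unit vector $e$ and a large integer $k$, let $\gamma_t=k\cos(2\pi k^2t)\,e$, constant in space. Both points move with velocity $-2\gamma_t$, stay within $1/(\pi k)$ of their initial positions, and return to them at time $1$. Since $\langle\Gamma_t,K\star\Gamma_t\rangle=-2|\gamma_t|^2$, the energy equals $\mathcal L(\mu_0,\nu)-k^2/2$, which is unbounded below. Theorem 3.1 needs no such condition.
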